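# Diffusion Alone Suffices: Decentralized Multi-Task Learning with One Gossip Round per Step, Reused Samples and a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task representation learning, $L$ networked nodes hold $T$ linear regression tasks in dimension $d$, with $n$ samples each. The task parameters span an unknown $r$-dimensional subspace. Existing guarantees for $n<d$ rely on a coordinated spectral initialization, fresh samples in every iteration, and an inner consensus loop. We prove that all three can be removed at once. The diffusion form of alternating gradient descent and minimization, started from a random subspace of dimension $2r$ and run on one fixed data set, recovers every task exactly at a linear rate. It needs $\tilde O((d+T)r^2)$ samples in total, whatever the target accuracy. With a suitable step size, this holds with a single gossip round per iteration on any connected network, and also with time-varying links and iterations without communication. Under label noise, the method attains the parametric error rate up to condition-number and logarithmic factors. The proof pins the unstable coordinates of the iteration to prescribed values, and then uses a reflection symmetry to show that reusing the data cannot cancel the weak signal in a random start.

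## I. Introduction

Multi-task representation learning (MTRL) pools many small data sets to learn features that no task could learn alone. When the data are spread over a network without a server, each node can fit its own tasks, take a gradient step on the shared representation, and average with its neighbors. This is the Dif-AltGDmin iteration of Kang and Moothedath [1], a decentralized version of AltGDmin [3], [4] and FedRep [5].

The guarantee in [1] surrounds this iteration with three further devices. A spectral initialization, in which a designated node broadcasts to the whole network, places the nodes near the solution. The data are split so that each iteration sees new samples, which prevents a finite data set from certifying exact recovery. Finally, each iteration runs enough gossip rounds to imitate a server. The first and third devices restore much of the coordination that decentralization is meant to avoid, and the experiments of [1] do not use the second. This raises the question:

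*Does the bare diffusion iteration learn the representation, with no initialization phase, no fresh data and no consensus loop?*

We prove that it does. There are three contributions.

- **Global convergence on a fixed data set.** For every rank, the iteration converges from a random start while reusing its samples. With $2r$ columns, the sample size is within a logarithmic factor of what [1] spends on initialization alone. Only an upper bound on $r$ is needed.
- **Arbitrary mixing schedules.** One inequality between the step size and the mixing time replaces the consensus loop. It covers single-round gossip, time-varying networks, and sporadic communication, which [1] leaves for future work.
- **Exact recovery and noise.** Without noise, the error tends to zero on a finite data set. With noise of variance $\sigma^2$, the squared error reaches $\tilde O(\sigma^2r(d+T)/n)$.

**Table I.** Guarantees for $n<d$, with $\kappa,\mu$ constant. Here $\epsilon$ is the accuracy, $\gamma$ is the contraction factor of one gossip round, and $\ell$ is the logarithm defined in Theorem 1. Iteration counts include initialization. The last two rows use $2r$ columns.

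| Method | Start | Data | Rounds per gradient step | Iterations | Samples $nT$ |
|---|---|---|---|---|---|
| Dec-AltGDmin [2] | spectral | fresh | $\frac{\log(L/\epsilon)}{\log(1/\gamma)}$ | $\log\frac d\epsilon$ | $(d+T)r(r+\log\frac1\epsilon)$ |
| Dif-AltGDmin [1] | spectral | fresh | $\frac{\log(Lr)}{\log(1/\gamma)}$ | $\log\frac d\epsilon$ | $(d+T)r(r+\log\frac1\epsilon)$ |
| **This paper**, constant step | random | reused | $\frac{\log(Lr\ell)}{\log(1/\gamma)}$ | $\log\frac{d\ell}\epsilon$ | $(d+T)r^2\ell^5$ |
| **This paper**, small step | random | reused | $1$ | $\frac{L^2r\ell^2}{(1-\gamma)^2}\log\frac{d\ell}\epsilon$ | $(d+T)r^2\ell^5$ |

### A. Related Work

The statistical benefit of a shared linear representation was established in [7], [8]. Alternating methods with a server are analyzed in [3]–[6], using spectral initialization and fresh data. The FedRep theorem [5] allows any start whose smallest principal cosine $m_0$ with the truth is positive, but pays $m_0^{-4}$ in samples and $m_0^{-2}$ in iterations. At a random start this means at least order $d^3$ samples and $d$ iterations. Ding, Du and Fang [9] analyze a centralized two-phase gradient method from a small random start. They assume that each task's design is a near-isometry on all of $\mathbb R^d$, which forces $n\ge d$.

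For other models, convergence from a random start with reused data is known for phase retrieval [10], rank-one alternating least squares [11], and matrix sensing with a small initialization [13]. The analysis in [12] uses fresh samples, and [14] treats population-type losses. Decentralized methods on the Stiefel manifold have stationarity guarantees [15]. We are not aware of a published global guarantee of the present kind for MTRL with $n<d$, even with a server.

Several ingredients of our proof come from this literature. Leave-one-out arguments for nonconvex iterations are developed in [18]. Our reflection is a higher-rank relative of the random-sign sequences of [10]. Extra columns are a standard remedy for a poorly conditioned random start [16], [17], and the orthonormalized network average appears in [15]. Treating overlaps as external inputs is in the spirit of dynamical mean-field theory. The new step is to control a pinned recursion uniformly over these inputs, which avoids any stability analysis of the trajectory near saddle points.

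## II. Notations and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. A matrix is *orthonormal* if its columns are. Put $\mathrm{pol}(Y)=Y(Y^\top Y)^{-1/2}$. A family $(Z_g)_{g\in[L]}$ is identified with its vertical stack $Z$, and $L\times L$ matrices act on the index $g$. The matrix with columns $h_t$ is $[h_t]$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Problem Setting.** Task $t\in[T]$ observes $X_t\in\mathbb R^{n\times d}$ and
$$y_t=X_t\theta_t^\star+\sigma\varepsilon_t .$$
The model of [1] is the case $\sigma=0$. The matrix $\Theta^\star=[\theta_t^\star]$ has rank $r$, left singular vectors $U^\star\in\mathbb R^{d\times r}$, largest singular value $\sigma^\star_{\max}$, and condition number $\kappa$.

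**Decentralized Setting.** The sets $\mathcal S_1,\dots,\mathcal S_L$ partition $[T]$ arbitrarily, and node $g$ holds the tasks in $\mathcal S_g$. In iteration $k$ the nodes average with a doubly stochastic matrix $W_k$, chosen independently of the data.

**Learning Objective.** For a width $p\ge r$, the nodes minimize $\sum_t\|y_t-X_tUb_t\|^2$ over orthonormal $U\in\mathbb R^{d\times p}$ and $b_t\in\mathbb R^p$. We measure the error of $U$ by
$$s(U)=\|(I-UU^\top)U^\star\|,\qquad s_F(U)=\|(I-UU^\top)U^\star\|_F .$$

**Assumption 1 (incoherence).** For some $\mu\ge1$ and all $t$, $\ \|\theta_t^\star\|^2+\sigma^2\le\mu^2r\sigma_{\max}^{\star2}/T$.

**Assumption 2 (Gaussian data).** All entries of the $X_t$ and $\varepsilon_t$ are independent standard Gaussians.

**Assumption 3 (mixing).** Let $\mathcal W_k=W_k-\mathbf 1\mathbf 1^\top/L$. For some $\Gamma\in(0,2]$ and $t_{\rm mix}\ge1$,
$$\|\mathcal W_k\cdots\mathcal W_j\|\le\Gamma e^{-(k-j)/t_{\rm mix}}\qquad\text{for all }k\ge j\ge0 .$$

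For $\sigma=0$, Assumptions 1 and 2 are those of [1]. Assumption 3 is more general than a fixed connected graph. Running $T_{\rm con}$ gossip rounds with contraction factor $\gamma<1$ gives $\Gamma=\gamma^{T_{\rm con}}$ and $t_{\rm mix}=1/(1-\Gamma)$. If every $H$ consecutive averaging steps halve the disagreement, then $\Gamma=2$ and $t_{\rm mix}=2H$ work, even if most $W_k$ equal $I$.

The analysis faces three difficulties.

1. A random start has overlap of order $d^{-1/2}$ with $U^\star$. Uniform bounds on the gradient error are much larger, so they cannot show that the overlap grows.
2. Since $n<d$, a data-dependent $U$ can make $X_tU$ singular, and then the least-squares step is uncontrolled.
3. Without a consensus loop, the disagreement between nodes can also exceed the overlap.

## III. The Diffusion Algorithm

**Algorithm 1.** All nodes start from the same orthonormal $U_0\in\mathbb R^{d\times p}$, obtained for example from a shared seed as in [1]. For $k=0,1,\dots$, each node $g$ performs the following steps.

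1. *Minimization:* $b_t=(X_tU_{g,k})^\dagger y_t$ and $\theta_{t,k}=U_{g,k}b_t$ for $t\in\mathcal S_g$.
2. *Local update:* $\breve U_g=U_{g,k}+\eta LG_g$, where $G_g=\frac1{n\sigma_{\max}^{\star2}}\sum_{t\in\mathcal S_g}X_t^\top(y_t-X_t\theta_{t,k})b_t^\top$.
3. *Diffusion:* $\tilde U_g=\sum_{g'}(W_k)_{gg'}\breve U_{g'}$.
4. *Projection:* $U_{g,k+1}=\mathrm{pol}(\tilde U_g)$.

This is the iteration of [1] with the polar factor in place of the QR factor. The two factors span the same subspace, but the polar factor commutes with rotations of the columns. For $W_k=\mathbf 1\mathbf 1^\top/L$ the choice does not affect the column spaces, and Algorithm 1 is AltGDmin, or linear FedRep with full participation, run on a fixed data set.

## IV. Main Result and Discussion

### A. Main Result

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds. Suppose Assumptions 1–3 hold, $r\le p\le d-r$, and $0<\eta\le1/2$. Let $U_0$ be independent of the data, with $\sigma_r(U^{\star\top}U_0)\ge m_0>0$. Put $N=dnT$ and $\ell=\log(N/\eta)$. Assume that

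- a) $\ nT\ge C_0\,\mu^2rp\,\big(\kappa^8\ell^5(d+T)+\kappa^6\ell^2r/m_0^2\big)$;
- b) $\ \eta\,\Gamma\,t_{\rm mix}^2\le\big(C_0\,\mu rL^2\kappa^4\ell^2\big)^{-1}$.

Define $K_0=\lceil9\kappa^2\eta^{-1}\log(1/m_0)\rceil$ and
$$\epsilon_k=\sqrt r\Big(1-\frac{\eta}{8\kappa^2}\Big)^{(k-K_0)_+},\qquad\epsilon_{\rm stat}=C_0\kappa^2\frac{\sigma}{\sigma^\star_{\max}}\sqrt{\frac{p(d+T)\ell}{n}} .$$
Then, with probability at least $1-1/N$, the following hold simultaneously for all $k$ with $\epsilon_k\ge\epsilon_{\rm stat}$:

1. $s_F(U_{g,k})\le C\epsilon_k$ for every node $g$;
2. $\|[\theta_{t,k}]-\Theta^\star\|_F\le C\epsilon_k\sigma^\star_{\max}$.

If $\sigma=0$, these bounds hold for all $k$, and also $\|\theta_{t,k}-\theta_t^\star\|\le C\sqrt d\,\epsilon_k\|\theta_t^\star\|$ for every $t$.

**Corollary 1 (random start).** Let $U_0$ be the polar factor of a standard Gaussian $d\times p$ matrix, and let $q=p-r+1$. Replace a) by
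$$nT\ge C\mu^2\kappa^8\ell^5\,rp\,\big(T+d+drp/q^2\big).$$
Then the conclusions hold with $m_0=q/(9\ell\sqrt{pd})$, with probability at least $1-\ell^{-q}-e^{-d/2}-1/N$.

### B. Time, Communication and Sample Complexities

**Time complexity.** From a random start, accuracy $\epsilon\ge C\epsilon_{\rm stat}$ takes $O(\kappa^2\eta^{-1}\log(d\ell/\epsilon))$ iterations. Apart from the averaging, an iteration costs node $g$ at most $O(ndp|\mathcal S_g|+dp^2)$ operations.

**Communication complexity.** Condition b) can be met through either $\Gamma$ or $\eta$.

- With $\eta=1/2$, it suffices to use $\lceil C\log(Lr\kappa\mu\ell)/\log(1/\gamma)\rceil$ rounds per iteration throughout. This removes the broadcasts and the $\log^2d$ term due to initialization in [1].
- With one round per iteration, $\eta\asymp(1-\gamma)^2/(\mu rL^2\kappa^4\ell^2)$ is admissible. The total number of rounds is polylogarithmic in $d$ and $T$.
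- Under sporadic communication, the same holds with $1/H$ in place of $1-\gamma$.

**Sample complexity.** For $p=2r$ the requirement is $nT\ge C\mu^2\kappa^8\ell^5(d+T)r^2$. Compared with [1], it has an extra factor $\ell^5$ and no term in $\log(1/\epsilon)$. For $p=r$ our bound is weaker: it requires $C\mu^2\kappa^8\ell^5(dr^4+Tr^2)$ samples.

With noise, stopping when $\epsilon_k$ reaches $\epsilon_{\rm stat}$ gives squared Frobenius error $O(\kappa^4\ell\,\sigma^2p(d+T)/n)$. For $p\le2r$, this is the parametric rate for $r(d+T)$ unknowns up to the factor $\kappa^4\ell$.

## V. Preliminaries

**Definitions.** We condition on $U_0$ and $(W_k)$, and rescale so that $\sigma^\star_{\max}=1$. Append $\varepsilon_t$ to $X_t$ as column $d+1$, pad vectors of $\mathbb R^d$ with a zero, and divide $X_t$ and $y_t$ by $\sqrt n$. Then $X=(X_t)_t$ has independent $\mathcal N(0,1/n)$ entries and $y_t=X_t\vartheta_t$, where $\vartheta_t=\theta_t^\star+\sigma e_{d+1}$. With $D_t=X_t^\top X_t-I$ and $\Pi$ the projection onto $\mathbb R^d$,
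$$G_g=\Pi\sum_{t\in\mathcal S_g}(I+D_t)(\vartheta_t-U_gb_t)b_t^\top .\tag{1}$$

We use the parameters
$$a=\frac\eta{\kappa^2},\quad K=\Big\lceil\frac{40\ell}a\Big\rceil,\quad\tau=\eta K,\quad\beta=\mu\sqrt{\frac rT},\quad\chi=2+\sqrt{\frac{d+1}n},\quad\rho=C_1\sqrt{\frac{p(d+T)\ell}n},$$
$$\alpha=\frac{c_0}{\tau^2},\quad\phi=\beta\sqrt{\frac{\tau rp\ell}n},\quad\psi=\eta L^{3/2}\sqrt r,\quad\lambda=\frac{\Gamma t_{\rm mix}\psi}{c_0}.$$
Thus $\tau\asymp\kappa^2\ell$ and $\|\vartheta_t\|\le\beta$. The parameter $\alpha$ will bound the gradient error, $\phi$ its fluctuation in the signal directions, and $\lambda$ the disagreement between nodes.

The constant $C_1$ is fixed in Proposition 2. We then take $c_0$ small, and finally $C_0$ large. Constants $C$ in the proofs depend on neither $c_0$ nor $C_0$. Conditions a) and b) give
$$\rho\beta\le\alpha,\quad\phi\le\frac{c_0m_0}{\kappa^2},\quad n\ge\frac{\tau rp\ell}{c_0},\quad\lambda^2\le L\eta\alpha,\quad\lambda t_{\rm mix}\le c_0,\quad\lambda\le\lambda\beta\sqrt T\le\alpha .\tag{2}$$
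Since $m_0^{-2}\le N$, we also have $K_0\le5\ell/a$ and $\epsilon_K\le N^{-3}$.

We may assume $at_{\rm mix}\le1/2$. Indeed, if $\Gamma\le1/e$, submultiplicativity lets us take $t_{\rm mix}=1$, and otherwise the bound follows from b).

**Proposition 1 (Gaussian facts).**

1. [20] On a fixed $m$-dimensional subspace, the singular values of $X_t$ lie within $\sqrt{m/n}+x$ of $1$, with probability at least $1-2e^{-nx^2/2}$.
2. [21, Thms. 3.20 and 5.6] If $F$ is $\Lambda_0$-Lipschitz with values in $\mathbb R^m$, then $\|F(X)-\mathbb EF(X)\|\le\Lambda_0(\sqrt m+x)/\sqrt n$ with probability at least $1-e^{-x^2/2}$.
3. [17, Prop. A.3] A standard Gaussian $r\times p$ matrix has $\sigma_r\le xq/(e\sqrt p)$ with probability at most $x^q$, where $q=p-r+1$. For $r=1$ this is the chi-square lower tail bound.

Call $X$ *good* if $\|X_t\|\le\chi$ and $\|y_t\|\le2\beta$ for all $t$, and if every matrix $[h_t]$ of rank at most $12p$ satisfies
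$$\Big(\sum_t\big(\|X_th_t\|-\|h_t\|\big)^2\Big)^{1/2}\le\rho\max_t\|h_t\|.\tag{3}$$

**Proposition 2.** For $C_1$ large enough, $X$ is good with probability at least $1-N^{-4}$.

*Proof.* The first two conditions follow from Proposition 1.1 and (2). For fixed $h$ with $\|h\|\le2$, we have $\mathbb E\exp(cn(\|X_th\|-\|h\|)^2)\le2$ by [19, Thm. 3.1.1]. So for a fixed matrix with such columns, the left side of (3) exceeds $\rho/2$ with probability at most $2^Te^{-cn\rho^2/4}$.

A matrix of rank at most $12p$ with columns of norm at most one factors through $\mathbb R^{12p}$, with all entries of both factors in $[-1,1]$. Round these entries to multiples of $N^{-6}$. This leaves at most $e^{Cp(d+T)\ell}$ matrices and changes the left side of (3) by at most $(\chi+1)\sqrt TN^{-4}\le\rho/2$. A union bound finishes the proof. ∎

We next describe the centralized step with infinitely many samples. Write $\Theta^\star\Theta^{\star\top}=U^\star\Lambda U^{\star\top}$, so that $\kappa^{-2}I\preceq\Lambda\preceq I$. Put
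$$\bar G(U)=(I-UU^\top)\Theta^\star\Theta^{\star\top}U,\qquad\Phi(U)=\mathrm{pol}(U+\eta\bar G(U)).$$
We always decompose $U=U^\star M+V$, where $M=U^{\star\top}U$ is the *overlap*, $V=P_\perp U$, and $P_\perp=I-U^\star U^{\star\top}$. On $\mathcal B=\{M\in\mathbb R^{r\times p}:\|M\|\le1\}$, set $\Psi=M^\top\Lambda(I-MM^\top)\Lambda M$ and
$$J(M)=(I-\eta M^\top\Lambda M)(I+\eta^2\Psi)^{-1/2},\quad A(M)=I+\eta(\Lambda^{-1}-\eta MM^\top)^{-1},\quad f(M)=A(M)MJ(M).$$

**Proposition 3.**

1. For orthonormal $U$, $\ \Phi(U)=U^\star f(M)+VJ(M)$.
2. On $\mathcal B$ we have $A\succeq(1+a)I$ and $\|J\|\le1$. The maps $J$ and $f-\mathrm{id}$ are $C\eta$-Lipschitz in Frobenius norm. For every $w$,
$$\|(J^{-1}-I)w\|+\|(J^\top-I)w\|\le C\eta\|Mw\|.\tag{4}$$
3. Let $U$ be orthonormal. If $\sigma_r(M)^2\le\frac12$, then $\sigma_r(f(M))\ge(1+a/4)\sigma_r(M)$. If $\sigma_r(M)^2\ge\frac12$, then $\Phi$ multiplies both $s$ and $s_F$ by at most $1-a/4$.

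*Proof.* We have $U+\eta\bar G=U(I-\eta M^\top\Lambda M)+\eta U^\star\Lambda M$, with Gram matrix $I+\eta^2\Psi$. Part 1 follows from the identity
$$AM(I-\eta M^\top\Lambda M)=M(I-\eta M^\top\Lambda M)+\eta\Lambda M .$$
In part 2, the bound on $A$ follows from $0\prec\Lambda^{-1}-\eta MM^\top\preceq\kappa^2I$. Both factors of $J$ are contractions. The remaining claims follow from the identity above and the binomial series, because $\|\Psi w\|$ and $\|M^\top\Lambda Mw\|$ are at most $\|Mw\|$.

For part 3, let $v$ be a unit vector in the span of the top $i$ right singular vectors of $M$, and write $\sigma_i=\sigma_i(M)$. The vector $U^\star AMv+Vv$ lies in the range of $\Phi(U)$. It satisfies $\|AMv\|\ge(1+a)\sigma_i$ and $\|Vv\|^2\le1-\sigma_i^2$. By the Courant–Fischer theorem,
$$\sigma_i(f(M))^2\ge\frac{(1+2a)\sigma_i^2}{1+2a\sigma_i^2},\qquad\text{so}\qquad1-\sigma_i(f(M))^2\le\frac{1-\sigma_i^2}{1+2a\sigma_i^2}.$$
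Both claims follow, since $a\le1/2$, $\ s^2=1-\sigma_r^2$, and $s_F^2=\sum_i(1-\sigma_i^2)$. ∎

## VI. Proof of Theorem 1

The proof has four steps. The lemmas are proved in Section VII.

***Step 1. A normal form for one iteration.*** Given orthonormal $U_1,\dots,U_L$ with average $\bar U$, put $U=\mathrm{pol}(\bar U)$ and $Z_g=(U_g-\bar U)/\lambda$. Since $\bar U^\top\bar U=I-\lambda^2Z^\top Z/L$,
$$U_g=U(I-\lambda^2Z^\top Z/L)^{1/2}+\lambda Z_g .\tag{5}$$
Call such a point $(X,U,Z)$ *regular* if $X$ is good, $\|Z\|_F\le1$, and $X_tU_g$ has all its singular values in $[\frac12,2]$ whenever $t\in\mathcal S_g$. Define the error of a point and the distance between two points by
$$\mathsf e=s(U)+\|Z\|_F+\frac{\rho\sigma}\alpha,\qquad\mathsf d=\|U-U'\|_F+\|Z-Z'\|_F+\frac\beta\alpha\|X-X'\|_F .$$
Regular points have $\mathsf e\le3$. For a matrix-valued function $F$ of a regular point, we write $F=\mathcal O(x)$ if
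$$\|F\|_F\le Cx\,\mathsf e\quad\text{and}\quad\|F-F'\|_F\le Cx\,\mathsf d$$
at all regular points and pairs of regular points. Thus $\mathcal O$ records both a size bound and a Lipschitz bound.

**Lemma 1 (gradient error).** For every set $\mathcal A$ of nodes, with $\Theta^\star_{\mathcal A}$ the columns that they hold,
$$\sum_{g\in\mathcal A}G_g=(I-UU^\top)\Theta^\star_{\mathcal A}\Theta^{\star\top}_{\mathcal A}U+\mathcal O(\alpha).$$
The matrix of task estimates equals $UU^\top\Theta^\star+\mathcal O(\alpha)$.

**Lemma 2 (normal form).** At a regular point, iteration $k$ acts by
$$U^+=\Phi(U)+\eta\,\mathcal N_k(X,U,Z),\qquad Z^+=\mathcal W_kZ+t_{\rm mix}^{-1}\,\mathcal Z_k(X,U,Z),\tag{6}$$
where $\mathcal N_k=\mathcal O(\alpha)$ and $\mathcal Z_k=\mathcal O(c_0)$. Moreover:

1. If two regular points differ only in the data of one task, the Lipschitz bounds hold with $\mathsf d$ replaced by $\chi\beta^2/\alpha$.
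2. The maps extend to all triples $(X,U,Z)$. The Frobenius norms and Lipschitz constants of the extensions are at most $C\alpha$ and $Cc_0$, respectively. For all $S\in\mathrm O(p)$ and all orthogonal $O$ fixing $U^\star$ and $e_{d+1}$,
$$\mathcal N_k(XO^\top,OUS,OZS)=O\,\mathcal N_k(X,U,Z)\,S,\tag{7}$$
and likewise for $\mathcal Z_k$. Here $O$ acts on each $X_t$ and each $Z_g$.

By Assumption 3, any sequence with $Z_0=0$ and $Z_{j+1}=\mathcal W_jZ_j+F_j/t_{\rm mix}$ satisfies
$$\|Z_k\|_F\le\frac C{t_{\rm mix}}\sum_{j<k}e^{-(k-j)/t_{\rm mix}}\|F_j\|_F\le C\max_{j<k}\|F_j\|_F .\tag{8}$$
From now on, $(U_k,Z_k)$ denotes the state of Algorithm 1 in these coordinates, with $U_k=U^\star M_k+V_k$.

***Step 2. Pinning the overlap.*** Only the $M$-component of (6) is unstable. We remove the instability by resetting it at the *pin times*, the positive multiples of $\lceil1/\eta\rceil$ up to $K$.

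Fix a $1/N$-net of $\mathcal B$ in Frobenius norm. Let $\Omega$ be the set of sequences $\omega$ assigning a net point $\omega_k$ to each pin time. There are at most $\tau$ pin times, so $\log|\Omega|\le C\tau rp\ell$.

For any $\omega\in\Omega$ and any $X$, the *pinned sequence* starts at $(M_0,V_0,0)$ and follows
$$\begin{aligned}\hat M_{k+1}&=\begin{cases}\omega_{k+1}&\text{if }k+1\text{ is a pin time},\\ \mathrm{proj}_{\mathcal B}\big(f(\hat M_k)+\eta U^{\star\top}\mathcal N_k\big)&\text{otherwise},\end{cases}\\ \hat V_{k+1}&=\hat V_kJ(\hat M_k)+\eta P_\perp\mathcal N_k,\qquad\hat Z_{k+1}=\mathcal W_k\hat Z_k+t_{\rm mix}^{-1}\mathcal Z_k .\end{aligned}\tag{9}$$
The extended maps are evaluated at $(X,\hat U_k,\hat Z_k)$, where $\hat U_k=U^\star\hat M_k+\hat V_k$. Put $\hat E_k=U^{\star\top}\mathcal N_k(X,\hat U_k,\hat Z_k)$. For $k\le K$ we have $\|\hat V_k\|\le1+C\tau\alpha\le2$, and $\|\hat Z_k\|_F\le1$ by (8). Hence (5) defines matrices $\hat U_{g,k}$.

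**Lemma 3 (stability).** Let $k\le K$. Consider any sequence $(M_j,V_j,Z_j)_{j\le k}$ with the same start and with $M_j\in\mathcal B$. Suppose it satisfies (9) up to Frobenius errors $\zeta$ at the pins, $\eta\zeta$ in the other $M$- and $V$-equations, and $\zeta/(\alpha t_{\rm mix})$ in the $Z$-equation. Then for $j\le k$,
$$\|M_j-\hat M_j\|_F\le C\zeta,\qquad\|V_j-\hat V_j\|_F+\|Z_j-\hat Z_j\|_F\le C\zeta/\alpha .$$

The pinned sequence for data $X'$ satisfies the recursion for data $X$ with $\zeta=C\beta\|X-X'\|_F$. Therefore $\hat M_k$ and $\hat E_k$ are $C\beta$-Lipschitz functions of $X$.

We now define the event on which we work. Let $X^{(t)}$ be $X$ with $X_t$ replaced by an independent copy $\tilde X_t$. Since $p\le d-r$, we can write $V_0=Q(I-M_0^\top M_0)^{1/2}$ with $Q\in\mathbb R^{d\times p}$ orthonormal and $Q^\top U^\star=0$. Let $\mathcal V$ be a $1/N$-net of the unit sphere of $\mathbb R^p$, with $|\mathcal V|\le(3N)^p$, and put
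$$S_v=I-2vv^\top,\qquad O_v=I-2Qvv^\top Q^\top .$$
Let $\mathcal E$ be the event that the following hold for all $\omega\in\Omega$, $k\le K$, $v\in\mathcal V$, $g\in[L]$ and $t\in\mathcal S_g$.

- **(E1)** $X$ and $X^{(t)}$ are good. If $n\ge400(d+1)$, all singular values of $X_t$ lie in $[0.9,1.1]$.
- **(E2)** On the range of $\hat U_{g,k}(X^{(t)})$, the singular values of $X_t$ lie in $[0.9,1.1]$. The same holds for $\tilde X_t$ on the range of $U_{g,k}$.
- **(E3)** $\|\hat M_k(X)-\hat M_k(XO_v)\|_F+\|\hat E_k(X)-\hat E_k(XO_v)\|_F\le C\phi$.

If a step of the algorithm is undefined, give it any fixed value; this will not occur in the range of iterations that we use. In (E2), each Gaussian matrix is independent of the subspace on which it acts. In (E3), $X$ and $XO_v$ have the same law, so both sides of each difference concentrate around the same mean. Apply Proposition 2, Proposition 1.1, and Proposition 1.2 with $x^2=C\tau rp\ell$. By (2) and a union bound, $\mathbb P(\mathcal E)\ge1-1/N$.

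***Step 3. Regularity and escape.*** The next two lemmas resolve the second and first difficulties of Section II, in the presence of disagreement.

**Lemma 4 (regularity).** On $\mathcal E$, let $k\le K$ and suppose that the state is regular at all times $j<k$. Then it is regular at time $k$. In fact, the singular values of $X_tU_{g,k}$ lie in $[0.8,1.2]$ for $t\in\mathcal S_g$.

**Lemma 5 (escape).** On $\mathcal E$, let $k<K$ and suppose that the state is regular at all times $j\le k$. If $m_0\le\sigma_r(M_k)\le2^{-1/2}$, then
$$\sigma_r(M_{k+1})\ge(1+a/8)\,\sigma_r(M_k).$$

***Step 4. Induction.*** Work on $\mathcal E$, and consider only indices with $\epsilon_k\ge\epsilon_{\rm stat}$. For these, $\rho\sigma\le c_0\epsilon_k/\kappa^2$. We prove by induction that

- (i) the state at time $k$ is regular;
- (ii) $s_F(U_k)\le\epsilon_k$ and $\|Z_k\|_F\le\epsilon_k+\rho\sigma/\alpha$;
- (iii) $\sigma_r(M_k)\ge\min\{2^{-1/2},(1+a/8)^km_0\}$.

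At $k=0$, (i) is Lemma 4 and the rest is immediate. Assume the claims up to time $k$. Lemma 2 gives, for $j\le k$,
$$\|\mathcal N_j\|_F\le C(\alpha\epsilon_j+\rho\sigma)\le Cc_0\epsilon_j/\kappa^2,\qquad\|\mathcal Z_j\|_F\le Cc_0(\epsilon_j+\rho\sigma/\alpha).\tag{10}$$

*Claim (iii).* If $\sigma_r(M_k)<2^{-1/2}$, then $k<K_0$, because $(1+a/8)^{K_0}m_0\ge1$. Lemma 5 then applies. Otherwise Proposition 3 gives $s(U_{k+1})\le(1-a/4)2^{-1/2}+C\eta\alpha\le2^{-1/2}$.

*Claim (ii).* We have $\epsilon_j\le e^{a(k+1-j)/4}\epsilon_{k+1}$ and $at_{\rm mix}\le1/2$. So the bound on $Z_{k+1}$ follows from (10) and the first inequality in (8). If $k<K_0$, then $s_F(U_{k+1})\le\sqrt r=\epsilon_{k+1}$. If $k\ge K_0$, then (iii), Proposition 3 and (10) give
$$s_F(U_{k+1})\le(1-a/4+Cc_0a)\epsilon_k\le\epsilon_{k+1}.$$

*Claim (i).* If $k+1\le K$, use Lemma 4. Otherwise $\|Z_{k+1}\|_F\le1$ by (8). Also $\|U_{j+1}-U_j\|\le C\eta\epsilon_j$ for $j\le k$, and $\lambda\|Z_j\|_F\le2\epsilon_j$ for $j\le k+1$. Summing from time $K$ and using (5),
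$$\|X_t(U_{g,k+1}-U_{g,K})\|\le C\chi\kappa^2\epsilon_K\le0.1 .$$
The margin that Lemma 4 provides at time $K$ now gives regularity.

This completes the induction. Part 1 of the theorem follows from (ii) and (5), and part 2 from (ii) and Lemma 1. If $\sigma=0$, put $w=(I-U_{g,k}U_{g,k}^\top)\theta_t^\star$. Then
$$\theta_t^\star-\theta_{t,k}=w-U_{g,k}(X_tU_{g,k})^\dagger X_tw,$$
whose norm is at most $(1+2\chi)C\epsilon_k\|\theta_t^\star\|$. This proves Theorem 1. ∎

*Proof of Corollary 1.* If $U_0=\mathrm{pol}(Y)$, then $\sigma_r(U^{\star\top}U_0)\ge\sigma_r(U^{\star\top}Y)/\|Y\|$. We have $\|Y\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$ [20]. Apply Proposition 1.3 with $x=1/\ell$, and substitute $m_0$ into a). ∎

## VII. Proof of Lemmas

Call a function of a regular point *tame* if its operator norm is at most $C$ and $\|F-F'\|_F\le C\mathsf d$. Products of tame functions are tame, multiplication by a tame function preserves $\mathcal O(x)$, and $\mathcal O(x)\mathcal O(y)=\mathcal O(xy)$.

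### A. Proof of Lemma 1

Put $Y_g=U_g-U$. By (5), $\|Y\|_F\le2\lambda\|Z\|_F$ and $Y=\mathcal O(\lambda)$. In this proof, $U_t$ means $U_g$ for the node $g$ that holds task $t$.

*1) Two uniform inequalities.* Let $\delta\le\lambda$. Call a matrix *$\delta$-admissible* if it is a sum $H^0+H^1$ in which

- $H^0$ has rank at most $3p$ and columns of norm at most $C$;
- the block $\mathcal S_g$ of $H^1$ has rank at most $6p$ and columns of norm at most $\delta_g$, where $\sum_g\delta_g^2\le C\delta^2$.

In each use below, $H^0$ is obtained by replacing $U_t,U_t'$ with $U,U'$. Put $\rho_\delta=\rho+\delta\sqrt T$. By (2), $\rho_\delta\beta\le2\alpha$.

Let $[h_t]$ and $[\tilde h_t]$ be $\delta$-admissible. Let $\nu_t$ be the maximum of $|\|X_tx\|-\|x\||$ over $x\in\{h_t,\tilde h_t\pm h_t\}$. Applying (3) to the parts $H^0$, and separately to each block of the parts $H^1$, gives $\sum_t\nu_t^2\le C\rho_\delta^2$. Polarization gives $|\tilde h_t^\top D_th_t|\le C(\nu_t+\nu_t^2)$. Hence
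$$\sum_t|c_t\,\tilde h_t^\top D_th_t|\le C\rho_\delta\qquad\text{if }\sum_tc_t^2\le C\text{ and }\max_t|c_t|\le C\beta .\tag{11}$$
If $\|X_t\tilde h_t\|\le C$, then also $|\tilde h_t^\top D_th_t|\le C(1+\nu_t)$. The smaller of the two bounds is at most $C\nu_t$, so
$$\sum_t(\tilde h_t^\top D_th_t)^2\le C\rho_\delta^2\qquad\text{if }\max_t\|X_t\tilde h_t\|\le C .\tag{12}$$

*2) Size bounds.* Put
$$\xi_t=b_t-U_t^\top\theta_t^\star,\qquad w_t=\vartheta_t-U_tU_t^\top\theta_t^\star,\qquad u_t=\vartheta_t-U_tb_t=w_t-U_t\xi_t ,$$
and $\Xi=[\xi_t]$, $B=[b_t]$. Regularity gives $\|b_t\|\le4\beta$, $\ \|u_t\|\le5\beta$, $\ \|X_tu_t\|\le2\beta$, and $I+U_t^\top D_tU_t\succeq I/4$. The normal equations read
$$\xi_t=U_t^\top D_tu_t,\qquad\text{equivalently}\qquad(I+U_t^\top D_tU_t)\xi_t=U_t^\top D_tw_t .\tag{13}$$

Let $\varsigma=\beta(s(U)+\|Z\|_F)+\sigma\le3\beta$. If $\varsigma=0$, all $w_t$ vanish and the size bounds are trivial. Otherwise take $\delta=\lambda\beta\|Z\|_F/\varsigma$. By (2), $\rho_\delta\varsigma\le2\alpha\mathsf e$.

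The matrices $[w_t/\varsigma]$ and $[U_tz_t]$, for any unit vectors $z_t$, are $\delta$-admissible. So (12) and (13) give $\|\Xi\|_F\le C\alpha\mathsf e$. In particular $\|B\|\le1+\|Y\|_F+\|\Xi\|_F\le2$.

Let $P\in\mathbb R^{(d+1)\times p}$ have $\|P\|_F=1$. The normalized columns of $PB$ form an admissible matrix, and the weights $c_t=\|Pb_t\|$ satisfy the conditions of (11). By (11) and (12),
$$\Big|\sum_t(Pb_t)^\top D_t(w_t-U_t\xi_t)\Big|\le C\rho_\delta\varsigma+C\rho_\delta\beta\|\Xi\|_F\le C\alpha\mathsf e .$$
Thus $\|\sum_tD_tu_tb_t^\top\|_F\le C\alpha\mathsf e$.

*3) Lipschitz bounds.* Take two distinct regular points and $\delta=\lambda$. Put $\Delta_t=U_t-U_t'$ and
$$h_t=U_t\Delta_t^\top\theta_t^\star+\Delta_tb_t',\qquad q_t=X_t^\top(X_t-X_t')u_t'+(X_t-X_t')^\top X_t'u_t' .$$
Then $u_t-u_t'=-h_t-U_t(\xi_t-\xi_t')$ and $q_t=(D_t-D_t')u_t'$. Therefore
$$D_tu_t-D_t'u_t'=-D_th_t-D_tU_t(\xi_t-\xi_t')+q_t .\tag{14}$$
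Combining (13) and (14),
$$(I+U_t^\top D_tU_t)(\xi_t-\xi_t')=-U_t^\top D_th_t+\Delta_t^\top D_t'u_t'+U_t^\top q_t .$$
The matrices $[h_t/(\beta\mathsf d)]$, $[u_t'/\beta]$, $[U_tz_t]$ and $[\Delta_tz_t/\mathsf d]$ are $\lambda$-admissible. Apply (12) to the first term with $\tilde h_t=U_tz_t$, and to the second with data $X'$ and $\tilde h_t=u_t'/\beta$. For the third, $\|U_t^\top q_t\|\le C\beta\|X_t-X_t'\|$. We obtain $\|\Xi-\Xi'\|_F\le C\alpha\mathsf d$, and so $\|B-B'\|_F\le C\mathsf d$.

Now pair $\sum_t(D_tu_tb_t^\top-D_t'u_t'b_t'^\top)$ with $P$. By (14) there are four terms:
$$\begin{aligned}\Big|\sum_t(Pb_t)^\top D_th_t\Big|&\le C\rho_\lambda\beta\,\mathsf d&&\text{by (11)},\\ \Big|\sum_t(Pb_t)^\top D_tU_t(\xi_t-\xi_t')\Big|&\le C\rho_\lambda\beta\|\Xi-\Xi'\|_F&&\text{by (12)},\\ \Big|\sum_t(P(b_t-b_t'))^\top D_t'u_t'\Big|&\le C\rho_\lambda\beta\|B-B'\|_F&&\text{by (12)},\\ \Big|\sum_t(Pb_t)^\top q_t\Big|&\le C\beta\|X-X'\|_F .\end{aligned}$$
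The last line uses Cauchy–Schwarz and $\sum_t(\|X_tPb_t\|^2+\|Pb_t\|^2)\le C$, which follows from (3). Each line is at most $C\alpha\mathsf d$.

*4) Conclusion.* We have shown $\Xi=\mathcal O(\alpha)$ and $\sum_tD_tu_tb_t^\top=\mathcal O(\alpha)$. All estimates bound sums of absolute values, so they hold over any subset of tasks. Since $Y=\mathcal O(\alpha)$, it follows that $B=U^\top\Theta^\star+\mathcal O(\alpha)$ and $[U_tb_t]=UU^\top\Theta^\star+\mathcal O(\alpha)$. Substituting into (1) proves the lemma. ∎

### B. Proof of Lemma 2

By Lemma 1, $\sum_gG_g=\bar G(U)+\mathcal O(\alpha)$ and each $G_g=\mathcal O(\sqrt r)$. So the stack satisfies $\eta LG=\mathcal O(\psi)$. Also $\bar U=U+\mathcal O(\lambda^2/L)$. After diffusion, $\tilde U_g=\check U+R_g$ with $\sum_gR_g=0$, where by (2)
$$\check U=\bar U+\eta\sum_gG_g=U+\eta\bar G(U)+\mathcal O(\eta\alpha),\qquad R=\mathcal W_k(\lambda Z+\eta LG)=\mathcal O(\lambda).$$

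Every matrix $Y$ to which we apply $\mathrm{pol}$ is tame and satisfies $\|Y^\top Y-I\|\le1/2$. On this set,
$$\mathrm{pol}(Y)=Y\sum_{j\ge0}\binom{-1/2}{j}(Y^\top Y-I)^j .$$
Termwise differentiation shows that $\mathrm{pol}$ is Lipschitz there, and that its first two derivatives are bounded and Lipschitz, with absolute constants in Frobenius norm. Thus
$$\mathrm{pol}(\tilde U_g)=\mathrm{pol}(\check U)+\mathrm{Dpol}(\check U)[R_g]+\mathrm{rem}_g ,$$
where $\|\mathrm{rem}_g\|_F\le C\|R_g\|_F^2$ and
$$\|\mathrm{rem}_g-\mathrm{rem}_g'\|_F\le C(\|R_g\|_F+\|R_g'\|_F)\|R_g-R_g'\|_F+C\|R_g\|_F^2\,\mathsf d .$$
By Cauchy–Schwarz, both the sum and the stack of the remainders are $\mathcal O(\lambda^2)$.

*The average.* The linear terms sum to zero. The new average is therefore $\mathrm{pol}(\check U)+\mathcal O(\lambda^2/L)=\Phi(U)+\mathcal O(\eta\alpha)$. Since $\Phi(U)$ is orthonormal, taking the polar factor gives $U^+=\Phi(U)+\mathcal O(\eta\alpha)$.

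*The disagreement.* We have $\mathrm{Dpol}(U)[Y]=Y-U(U^\top Y+Y^\top U)/2$. Orthonormality of $U_g=\bar U+\lambda Z_g$ gives
$$\lambda(\bar U^\top Z_g+Z_g^\top\bar U)=\lambda^2(Z^\top Z/L-Z_g^\top Z_g).$$
So, applying the derivative node by node, $\mathrm{Dpol}(U)[\lambda Z]=\lambda Z+\mathcal O(\lambda^2)$. Since $\check U-U=\mathcal O(\eta\sqrt r)$,
$$\mathrm{Dpol}(\check U)[\lambda Z+\eta LG]=\lambda Z+\mathcal O(\lambda^2+\psi).$$
The matrix $\mathcal W_k$ commutes with this linear map and has norm at most $\Gamma$. Hence
$$\lambda Z^+=\lambda\mathcal W_kZ+\mathcal O(\lambda^2+\Gamma\psi)=\lambda\mathcal W_kZ+\mathcal O(c_0\lambda/t_{\rm mix}),$$
which proves (6).

*Part 1.* The data enter this computation only through the $G_g$. The Lipschitz estimates use only that the error terms of Lemma 1 change by at most $C\alpha\mathsf d$. Replacing one task changes a single summand of (1), and each summand has Frobenius norm at most $8\chi\beta^2$. So the same computation applies with $\mathsf d=\chi\beta^2/\alpha$.

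*Part 2.* The transformation in (7) preserves the labels, regularity and $\mathsf d$. It commutes with $\Phi$ and with an iteration of Algorithm 1. So (7) holds at regular points.

The distance $\mathsf d$ is within a factor $\sqrt3$ of a Euclidean distance. By Kirszbraun's theorem [22], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $\mathcal N_k$ in this way, and project its values onto the Frobenius ball of radius $C\alpha$. Then average $O^\top\mathcal N_k(XO^\top,OUS,OZS)S^\top$ over Haar-distributed $(O,S)$. The result has all the required properties and is unchanged at regular points. Treat $\mathcal Z_k$ in the same way. ∎

### C. Proof of Lemma 3

Let $\bar m,\bar v,\bar z$ be the largest Frobenius differences of the three components up to time $k$, and let $D=\bar m+\bar v+\bar z$. Between pins there are at most $2/\eta$ steps. The map $f$ is $(1+C\eta)$-Lipschitz and $\mathrm{proj}_{\mathcal B}$ is nonexpansive, so
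$$\bar m\le C(\zeta+\alpha D).$$
Since $\|J\|\le1$ and $\|\hat V_j\|\le2$, each step increases the $V$-difference by at most $C\eta(\bar m+\zeta+\alpha D)$. Thus $\bar v\le C\tau(\zeta+\alpha D)$. By (8), $\bar z\le Cc_0D+C\zeta/\alpha$.

Adding these bounds and using $\tau\alpha\le c_0$ gives $D\le C\zeta/\alpha+Cc_0D$. Hence $D\le C\zeta/\alpha$, and then $\bar m\le C\zeta$. ∎

### D. Proof of Lemma 4

By (8), $\|Z_k\|_F\le1$. If $n\ge400(d+1)$, the rest follows from (E1). Otherwise $\chi^2\le C\rho^2$.

Choose $\omega\in\Omega$ within $1/N$ of the true overlaps at the pin times up to $k$, and fix $t\in\mathcal S_g$. For $j<k$, the point $(X^{(t)},U_j,Z_j)$ is regular by (E1) and (E2). By part 1 of Lemma 2, the true trajectory satisfies the pinned recursion for the data $X^{(t)}$ with $\zeta=C\chi\beta^2\ge1/N$. Lemma 3 and (5) give
$$\chi\,\|U_{g,k}-\hat U_{g,k}(X^{(t)})\|_F\le C\chi^2\beta^2/\alpha\le C\alpha .$$
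Since $\|X_t\|\le\chi$ and $\chi\ge1$, the claim follows from (E2). ∎

### E. Proof of Lemma 5

Put $E_j=U^{\star\top}\mathcal N_j(X,U_j,Z_j)$, so that $M_{j+1}=f(M_j)+\eta E_j$. We will show that the error in each direction is small relative to the overlap in that direction:
$$\|E_kv\|\le C\alpha\kappa^2\|M_kv\|+C\phi\qquad\text{for all unit }v.\tag{15}$$
Since $\phi\ge1/N$, it suffices to treat $v\in\mathcal V$. Write $S=S_v$, $O=O_v$, $J_j=J(M_j)$, and $J_{i:j}=J_i\cdots J_{j-1}$, with $J_{j:j}=I$. Define
$$\nu=\max_{j\le k}\|M_jv\|+\max_{i\le j\le k}\|J_{i:j}-SJ_{i:j}S\|_F .$$
Expanding $S=I-2vv^\top$ shows that every $p\times p$ matrix $H$ satisfies
$$\|H-SHS\|_F\le6\|Hv-v\|+2\|H^\top v-v\|.\tag{16}$$

*1) Reflection.* Choose $\omega$ within $1/N$ of the true overlaps at the pin times up to $k$. Lemma 3 with $\zeta=1/N$, together with (E3), gives
$$\|\hat M_j(XO)-M_j\|_F+\|\hat E_j(XO)-E_j\|_F\le C\phi\qquad(j\le k).\tag{17}$$
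Define the reflected sequence
$$U_j'=O\hat U_j(XO)S=U^\star M_j'+V_j',\qquad Z_j'=O\hat Z_j(XO)S,$$
and put $\mathcal N_j'=\mathcal N_j(X,U_j',Z_j')$. By (7), this sequence is driven by the original data $X$. Specifically, $Z_j'$ obeys the $Z$-equation with data $X$, and
$$V_{j+1}'=V_j'\,S\,J(\hat M_j(XO))\,S+\eta P_\perp\mathcal N_j',\qquad U^{\star\top}\mathcal N_j'=\hat E_j(XO)S .\tag{18}$$

Let $D=\max_{j\le k}(\|U_j-U_j'\|_F+\|Z_j-Z_j'\|_F)$. We bound its three components.

- Since $M_j'=\hat M_j(XO)S$, (17) gives $\|M_j-M_j'\|_F\le2\nu+C\phi$.
- By (8), $\|Z_j-Z_j'\|_F\le Cc_0D$.
- For the $V$-component, let $H=(I-M_0^\top M_0)^{1/2}$. Since $OQ=QS$, we have $V_0'=QSHS$. As $\|Hv-v\|\le\|M_0v\|$, (16) gives $\|V_0-V_0'\|_F\le8\nu$.

By (17), replacing $J(\hat M_j(XO))$ with $J_j$ in (18) costs $C\eta\phi$ per step. Unrolling both $V$-recursions gives
$$V_j=V_0J_{0:j}+\eta\sum_{i<j}P_\perp\mathcal N_iJ_{i+1:j},\qquad V_j'=V_0'SJ_{0:j}S+\eta\sum_{i<j}P_\perp\mathcal N_i'\,SJ_{i+1:j}S+\mathrm{err}_j,$$
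with $\|\mathrm{err}_j\|_F\le C\tau\phi$. Hence $\|V_j-V_j'\|_F\le C\nu+C\tau(\alpha D+\alpha\nu+\phi)$.

Adding the three bounds and absorbing the terms in $D$ gives $D\le C(\nu+\tau\phi)$. By (17) and (18),
$$2\|E_jv\|=\|E_j-E_jS\|_F\le\|\mathcal N_j-\mathcal N_j'\|_F+C\phi\le C(\alpha\nu+\phi)\qquad(j\le k).\tag{19}$$

*2) Transport.* The quantity $\nu$ involves the whole past. To bound it by the present overlap, carry $v$ backwards in time. Put
$$v_j=J_{j:k}v,\qquad x_j=\|M_jv_j\|,\qquad b=\max_{j\le k}x_j+\eta\sum_{j<k}x_j .$$
Since $v_{j+1}=J_j^{-1}v_j$, (4) gives
$$\|v_{j+1}-v_j\|+\|J_j^\top v_j-v_{j+1}\|\le C\eta x_j .$$
The $J_j$ are contractions. Telescoping therefore gives $\|v_j-v\|\le Cb$ and $\|J_{i:j}^\top v_i-v_j\|\le Cb$. Also $J_{i:j}v_j=v_i$. It follows that $\|M_jv\|$, $\|J_{i:j}v-v\|$ and $\|J_{i:j}^\top v-v\|$ are all at most $Cb$. By (16), $\nu\le Cb$.

Now (19) and $\|E_j\|\le C\alpha$ give $\|E_jv_{j+1}\|\le C(\alpha b+\phi)$. Since $M_{j+1}v_{j+1}=A(M_j)M_jv_j+\eta E_jv_{j+1}$,
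$$x_{j+1}\ge(1+a)x_j-C\eta(\alpha b+\phi).$$
Summing from any $i$ to $k-1$ yields
$$x_i+a\sum_{i\le j<k}x_j\le x_k+C\tau(\alpha b+\phi).$$
Thus $b\le2\kappa^2x_k+C\kappa^2\tau(\alpha b+\phi)$. Because $\kappa^2\tau\alpha\le c_0$, we get $b\le4\kappa^2\|M_kv\|+C\kappa^2\tau\phi$. Substituting into (19) proves (15).

*3) Growth.* Let $v$ be a unit vector in the row space of $M_k$, so that $\|M_kv\|\ge m_0$. By (15), (2) and $\alpha\kappa^4\le c_0$,
$$\eta\|E_kv\|\le Cc_0a\|M_kv\|.$$
Applying (4) to $w=J_kv$ gives $\|M_kv\|\le C\|M_kJ_kv\|\le C\|f(M_k)v\|$.

The matrix $f(M_k)$ vanishes on $\ker M_k$, because $J_k$ is the identity there. So $\|f(M_k)v\|\ge\sigma_r(f(M_k))$. By Proposition 3,
$$\|M_{k+1}v\|\ge(1-Cc_0a)\|f(M_k)v\|\ge(1-Cc_0a)(1+a/4)\,\sigma_r(M_k)\ge(1+a/8)\,\sigma_r(M_k).$$
This holds on an $r$-dimensional subspace, which proves the lemma. ∎

## VIII. Conclusion

Local fitting, a gradient step and averaging with neighbors suffice to learn a shared linear representation of any rank. The iteration needs no spectral phase, fresh samples or consensus loop, and it tolerates time-varying and sporadic communication.

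We do not claim that the bounds are sharp. It remains open whether this iteration succeeds from a random start with a sample size linear in $r$, whether width exactly $r$ requires the additional samples used here, and whether the factor $L^2t_{\rm mix}^2$ in the step-size condition can be reduced. The reflection argument uses rotational invariance, so non-Gaussian designs would need a further idea.
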